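# A SHORT CONVERGENCE PROOF FOR A SUBGRADIENT AND HYBRID ALGORITHM FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a strong convergence theorem of Yu and Liou. It concerns common solutions of a pseudomonotone, jointly weakly continuous equilibrium problem and the fixed point problem of a Lipschitz pseudocontractive operator in a Hilbert space. We require that the subgradients in the algorithm either have a bounded subsequence or be taken on an open neighbourhood of the feasible set on which the bifunction remains weakly continuous. The original proof also uses boundedness of the subgradients, and an example shows that the theorem is false for unrestricted subgradients relative to the feasible set.

Keywords: Equilibrium problem, fixed point, pseudocontractive operator, subgradient, linesearch, shrinking projection.

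MSC2010: 47J25, 47J40, 65K10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem ([2]) asks for a point $x\in C$ with

$$f(x,y)\ge 0,\quad \forall y\in C. \tag{1}$$

We write $Sol(f,C)$ for the set of such points and $Fix(S)$ for the set of fixed points of an operator $S:C\to C$. Our concern is the approximation of a point of

$$\Omega:=Sol(f,C)\cap Fix(S).$$

Quoc, Muu and Hien ([10]) solved (1) by a proximal step, a linesearch and a projected subgradient step. Ishikawa ([6]) introduced a two-step iteration for Lipschitz pseudocontractive operators. Takahashi, Takeuchi and Kubota ([11]) obtained strong convergence by projecting the initial point onto shrinking sets. Hybrid methods with linesearch for (1) were developed in [3, 4, 9, 13]. Yu and Liou ([14]) combined these devices and stated, as their Theorem 3.1, that the resulting iterates converge strongly to the projection of the initial point onto $\Omega$.

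The proof in [14] and the closely related proofs of Dinh and Kim ([4]) and Deng, Hu and Fang ([3]) share one pattern. They bound the subgradients by an inclusion between subdifferentials. They then examine weak cluster points in two cases, according to whether the linesearch steps tend to zero. Strong convergence is recovered at the end from a lemma of Martinez-Yanes and Xu ([8]). For the operator $S$, [4] and [14] also need a demiclosedness principle.

One point in the statement of [14] needs correction. Subgradients are defined there relative to $C$, and the proof asserts that they are bounded. The inclusion invoked for this goes back to [13, Proposition 4.3], where $f$ is given on an open set containing $C$ (see also [4, Lemma 3]). Relative subgradients can be unbounded, and Example 3.1 shows that the theorem can then fail. We prove the theorem in the open-set setting, deriving the boundedness directly. We also prove it for relative subgradients that have a bounded subsequence, which is less than the proof in [14] uses.

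Our proof needs none of the three auxiliary results above and no case analysis of the step sizes. We first show that the iterates converge in norm, so that only one point has to be identified. This order of argument is known for shrinking projections; see Kimura and Takahashi ([7]) and, recently, Uba ([12]). The identification then follows from two inequalities, (12) and (13), which hold at every iteration. The second is the usual Armijo comparison with the last rejected trial point, together with the observation that it remains true when no point is rejected.

## 2. Notations and Lemmas

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The bifunction $f$ is subject to the hypotheses of [14]:

- (f1): $f(z,z)=0$ for every $z\in C$;
- (f2): $f$ is pseudomonotone on $Sol(f,C)$, that is, $f(y,p)\le0$ for $y\in C$ and $p\in Sol(f,C)$;
- (f3): $f$ is jointly sequentially weakly continuous on $C\times C$, that is, $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$;
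- (f4): $f(z,\cdot)$ is convex and subdifferentiable on $C$ for every $z\in C$.

As in [14], subdifferentials are relative to $C$. In view of (f1),

$$\partial_2f(z,z)=\{g\in H:\ f(z,y)\ge\langle g,y-z\rangle,\ \forall y\in C\}. \tag{2}$$

An operator $S:C\to C$ is pseudocontractive if $\|Sx-Sy\|^2\le\|x-y\|^2+\|(x-Sx)-(y-Sy)\|^2$ for all $x,y\in C$. Taking $y=p\in Fix(S)$ and expanding gives

$$\langle x-Sx,x-p\rangle\ge0,\quad\forall x\in C. \tag{3}$$

The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies ([1])

$$\|y-P_D[x]\|^2\le\|y-x\|^2-\|P_D[x]-x\|^2,\quad\forall x\in H,\ y\in D. \tag{4}$$

The next three lemmas are standard, and we include their proofs.

**Lemma 2.1.** *Under (f3), $f$ is bounded and uniformly continuous on bounded subsets of $C\times C$.*

*Proof.* Every bounded sequence in $C\times C$ has a subsequence converging weakly in $C\times C$, and the values of $f$ converge along it. This gives boundedness. If the distance from a second sequence to the first tends to zero, its corresponding subsequence has the same weak limit. The two sequences of values then have the same limit along this subsequence, which rules out a failure of uniform continuity. □

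**Lemma 2.2** (cf. [6])**.** *Let $S:C\to C$ be $L$-Lipschitz and pseudocontractive. Let $x\in C$, $p\in Fix(S)$ and $0<\delta\le\sigma\le1$. Then $v=(1-\delta)x+\delta S[(1-\sigma)x+\sigma Sx]$ satisfies*

$$\|v-p\|^2\le\|x-p\|^2-\delta\sigma(1-2\sigma-L^2\sigma^2)\|x-Sx\|^2.$$

*Proof.* Put $b=x-Sx$, $w=x-\sigma b$ and $e=x-Sw$, so that $v=x-\delta e$ and $w-Sw=e-\sigma b$. Applying (3) at $x$ and at $w$, we get

$$\langle e,x-p\rangle=\sigma\langle b,x-p\rangle+\langle e-\sigma b,w-p\rangle+\sigma\langle e-\sigma b,b\rangle\ge\sigma\langle e,b\rangle-\sigma^2\|b\|^2.$$

Squaring $\|e-b\|=\|Sx-Sw\|\le L\sigma\|b\|$ gives $2\langle e,b\rangle\ge\|e\|^2+(1-L^2\sigma^2)\|b\|^2$. Hence

$$2\langle e,x-p\rangle\ge\sigma\|e\|^2+\sigma(1-2\sigma-L^2\sigma^2)\|b\|^2.$$

Insert this into $\|v-p\|^2=\|x-p\|^2-2\delta\langle e,x-p\rangle+\delta^2\|e\|^2$ and use $\delta\le\sigma$. □

**Lemma 2.3** (cf. [10])**.** *Assume (f3) and (f4), and let $v\in C$ and $\lambda>0$. The function $f(v,\cdot)+\frac1{2\lambda}\|v-\cdot\|^2$ has a unique minimizer $\hat y$ on $C$, and*

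$$f(v,y)\ge f(v,\hat y)+\frac1\lambda\langle v-\hat y,y-\hat y\rangle,\quad\forall y\in C. \tag{5}$$

*Proof.* The function is continuous and strictly convex. It is coercive because $f(v,\cdot)$ has a continuous affine minorant. So it has a unique minimizer ([1]). Comparing its values at $\hat y$ and $\hat y+t(y-\hat y)$ for $t\in(0,1)$, and using convexity, we find

$$0\le t[f(v,y)-f(v,\hat y)]-\frac t\lambda\langle v-\hat y,y-\hat y\rangle+\frac{t^2}{2\lambda}\|y-\hat y\|^2.$$

Divide by $t$ and let $t\to0$. □

## 3. Main results

We state the algorithm, derive the estimates for one iteration, and then pass to the limit.

The following are standing assumptions. The bifunction $f$ satisfies (f1)–(f4), the operator $S:C\to C$ is $L$-Lipschitz and pseudocontractive, and $\Omega\ne\emptyset$. The parameters satisfy $\gamma\in(0,2)$, $\mu\in(0,1)$ and

(i) $0<\rho\le\lambda_k\le1$;

(ii) $0<\underline\delta\le\delta_k\le\sigma_k\le\overline\sigma<\dfrac1{\sqrt{1+L^2}+1}$;

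(iii) $\gamma_k\in[0,2]$ and $0<\liminf_{k\to\infty}\gamma_k\le\limsup_{k\to\infty}\gamma_k<2$.

Condition (ii) is slightly weaker than its counterpart in [14]. The requirement $\gamma_k\in[0,2]$ for every $k$ is not written in [14], but it is used in inequalities (15) and (16) there.

**Algorithm 3.1** ([14])**.** *Step 1. Take $x^0\in H$. Put $C_1=C$, $x^1=P_C[x^0]$ and $k=1$.*

*Step 2. Put*

$$v^k=(1-\delta_k)x^k+\delta_kS[(1-\sigma_k)x^k+\sigma_kSx^k]. \tag{6}$$

*Step 3. Put*

$$y^k=\arg\min_{y\in C}\Big\{f(v^k,y)+\frac1{2\lambda_k}\|v^k-y\|^2\Big\}. \tag{7}$$

*With $z^{k,m}=(1-\mu^m)v^k+\mu^my^k$, let $m_k$ be the least integer $m\ge1$ for which*

$$f(z^{k,m},y^k)+\frac\gamma{2\lambda_k}\|v^k-y^k\|^2\le0. \tag{8}$$

*Put $\mu_k=\mu^{m_k}$, $z^k=z^{k,m_k}$ and $a_k=-\dfrac{\mu_k}{1-\mu_k}f(z^k,y^k)$.*

*Step 4. Choose $g^k\in\partial_2f(z^k,z^k)$. If $g^k=0$, put $u^k=z^k$. Otherwise put*

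$$u^k=P_C\Big[v^k-\frac{\gamma_ka_k}{\|g^k\|^2}g^k\Big]. \tag{9}$$

*Step 5. Put*

$$C_{k+1}=\{q\in C_k:\|u^k-q\|\le\|x^k-q\|\},\qquad x^{k+1}=P_{C_{k+1}}[x^0]. \tag{10}$$

*Step 6. Increase $k$ by one and go to Step 2.*

The rule in [14] corresponds to choosing $g^k=0$ whenever possible. We consider two alternative conditions on the subgradients.

- (g1): They are subgradients in the usual sense. Precisely, $f$ extends to a jointly sequentially weakly continuous function on $C\times\Delta$, where $\Delta\supset C$ is open, and $f(z^k,y)\ge\langle g^k,y-z^k\rangle$ for all $y\in\Delta$ and all $k$.
- (g2): The sequence $\{g^k\}$ has a bounded subsequence.

Condition (g1) is automatic when $C=H$. Neither condition is used before Proposition 3.4.

We abbreviate

$$d_k=\|v^k-y^k\|,\qquad w^k=z^{k,m_k-1}=v^k+\frac1\mu(z^k-v^k)\in C.$$

We also put $s_k=a_k/\|g^k\|$ if $g^k\neq0$, and $s_k=0$ otherwise. Taking $y=v^k$ in (5) gives

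$$f(v^k,y^k)\le-\frac{d_k^2}{\lambda_k}. \tag{11}$$

**Proposition 3.1.** *If $x^k\in C$, then the search in Step 3 terminates, and*

$$\frac\gamma2\|z^k-v^k\|^2\le a_k\le\langle g^k,v^k-z^k\rangle, \tag{12}$$

$$\Big(1-\frac\gamma2\Big)d_k^2\le f(w^k,y^k)-f(v^k,y^k). \tag{13}$$

*Proof.* If $d_k=0$, then (8) holds with $m=1$. If $d_k>0$, then as $m\to\infty$ the left side of (8) tends to $f(v^k,y^k)+\frac{\gamma}{2\lambda_k}d_k^2$, which is negative by (11). So $m_k$ exists.

By (8), $a_k\ge\frac\gamma2\mu_kd_k^2\ge\frac\gamma2(\mu_kd_k)^2=\frac\gamma2\|z^k-v^k\|^2$. By (2),

$$\langle g^k,v^k-z^k\rangle=\frac{\mu_k}{1-\mu_k}\langle g^k,z^k-y^k\rangle\ge a_k.$$

This proves (12).

Next, $f(w^k,y^k)\ge-\frac\gamma{2\lambda_k}d_k^2$. For $m_k>1$ this follows from the minimality of $m_k$. For $m_k=1$ it holds because $w^k=y^k$ and $f(y^k,y^k)=0$. Subtracting (11) and using $\lambda_k\le1$, we obtain (13). □

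**Proposition 3.2.** *Put $c=\underline\delta^2(1-2\overline\sigma-L^2\overline\sigma^2)$, which is positive by (ii). If $x^k\in C$ and $p\in\Omega$, then*

$$\|u^k-p\|^2\le\|x^k-p\|^2-c\|x^k-Sx^k\|^2-\gamma_k(2-\gamma_k)s_k^2. \tag{14}$$

*In particular, the algorithm is well defined and $\Omega\subset C_k$ for all $k$.*

*Proof.* By (2) and (f2), $\langle g^k,z^k-p\rangle\ge-f(z^k,p)\ge0$. With (12), this gives $\langle g^k,v^k-p\rangle\ge a_k\ge0$. If $g^k\ne0$, the nonexpansiveness of $P_C$ yields

$$\|u^k-p\|^2\le\|v^k-p\|^2-\frac{2\gamma_ka_k}{\|g^k\|^2}\langle g^k,v^k-p\rangle+\gamma_k^2s_k^2\le\|v^k-p\|^2-\gamma_k(2-\gamma_k)s_k^2.$$

If $g^k=0$, then (12) gives $a_k=0$ and $u^k=z^k=v^k$, so the same bound holds. Lemma 2.2 now gives (14).

Each $C_{k+1}$ is the intersection of $C_k$ with a closed half-space or with $H$. By (14) and induction, every $C_k$ is closed, convex and contains $\Omega$. □

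**Proposition 3.3.** *The sequences $\{x^k\}$ and $\{v^k\}$ converge strongly to a common limit $\bar x\in Fix(S)$, which is the projection of $x^0$ onto $D=\bigcap_kC_k$. Moreover, $s_k\to0$, and $\{y^k\}$, $\{z^k\}$, $\{w^k\}$ are bounded.*

*Proof.* For $j\ge k$ we have $x^j\in C_k$, so (4) gives

$$\|x^j-x^k\|^2\le\|x^j-x^0\|^2-\|x^k-x^0\|^2.$$

Thus $\|x^k-x^0\|$ is nondecreasing. It is at most $\|q-x^0\|$ for every $q\in D\supset\Omega$, so it converges, and the displayed inequality shows that $\{x^k\}$ is Cauchy. The limit $\bar x$ lies in $D$ and satisfies the same bound, so $\bar x=P_D[x^0]$.

Since $\bar x\in C_{k+1}$, we have $\|u^k-\bar x\|\le\|x^k-\bar x\|\to0$. Letting $k\to\infty$ in (14) gives $x^k-Sx^k\to0$ and $s_k\to0$. By the continuity of $S$, we get $S\bar x=\bar x$, and then $v^k\to\bar x$ by (6).

When $d_k\ge1$, the point $r^k=v^k+(y^k-v^k)/d_k$ belongs to $C$ and has distance $1$ from $v^k$. Convexity, (f1) and (11) give

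$$f(v^k,r^k)\le\frac{f(v^k,y^k)}{d_k}\le-d_k.$$

The left side is bounded by Lemma 2.1, so $\{d_k\}$ is bounded. The points $y^k,z^k,w^k$ all lie within $d_k$ of $v^k$. □

**Proposition 3.4.** *If (g2) holds, then $\bar x\in Sol(f,C)$.*

*Proof.* Take all limits along a subsequence on which $g^k$ is bounded. Then $a_k=s_k\|g^k\|\to0$, so (12) gives

$$w^k-v^k=\frac1\mu(z^k-v^k)\to0.$$

By Lemma 2.1, the right side of (13) tends to zero. Hence $d_k\to0$ and $y^k\to\bar x$. For every $y\in C$, inequality (5) gives

$$f(v^k,y)\ge f(v^k,y^k)-\frac{d_k}\rho\|y-y^k\|.$$

In the limit, $f(\bar x,y)\ge f(\bar x,\bar x)=0$. □

**Proposition 3.5.** *Condition (g1) implies that $\{g^k\}$ is bounded.*

*Proof.* Otherwise, along some subsequence, $\|g^k\|\to\infty$ and $z^k\rightharpoonup\bar z\in C$. The points $q^k=v^k+\|g^k\|^{-3/2}g^k$ converge to $\bar x$, so they eventually lie in $\Delta$. By (g1) and (12),

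$$f(z^k,q^k)\ge\langle g^k,v^k-z^k\rangle+\|g^k\|^{1/2}\ge\|g^k\|^{1/2}\to\infty.$$

This contradicts $f(z^k,q^k)\to f(\bar z,\bar x)$. □

**Theorem 3.1.** *Under the standing assumptions, the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to a fixed point of $S$. If (g1) or (g2) holds, the limit is $P_{Sol(f,C)\cap Fix(S)}[x^0]$.*

*Proof.* The first assertion is contained in Proposition 3.3. Under (g1) or (g2), Propositions 3.4 and 3.5 give $\bar x\in\Omega$. Since $\bar x$ is the unique point of $D$ nearest to $x^0$ and $\Omega\subset D$, it is also the unique point of $\Omega$ nearest to $x^0$. □

The following example satisfies every hypothesis printed in [14]. It shows that the second assertion needs some condition on the subgradients.

**Example 3.1.** Let $H=\mathbb R^2$, $C=[0,2]\times\{0\}$, $S=I$ and $f(x,y)=y_1-x_1$. Then (f1)–(f4) hold and $\Omega=\{(0,0)\}$. Take $x^0=(2,0)$, $\gamma=\gamma_k=\lambda_k=1$, $\mu=\frac12$ and any admissible $\delta_k,\sigma_k$. By (2), $(1,\tau)\in\partial_2f(z,z)$ for all $z\in C$ and $\tau\in\mathbb R$. We may therefore choose $g^k=(1,\sqrt{2^k-1})$, for which $\|g^k\|^2=2^k$.

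Put $t_k=\frac74+2^{-k-1}$. We claim that $C_k=[0,t_k]\times\{0\}$ and $x^k=(t_k,0)$. This is true for $k=1$. If it is true for $k$, then

$$v^k=x^k,\quad y^k=(t_k-1,0),\quad m_k=1,\quad a_k=\tfrac12,\quad u^k=(t_k-2^{-k-1},0)=(\tfrac74,0).$$

Here $0\notin\partial_2f(z^k,z^k)$, because $f(z^k,y^k)<0$. The midpoint of $u^k$ and $x^k$ is $(t_{k+1},0)$, so (10) gives the claim for $k+1$. Thus $x^k\to(\frac74,0)\notin\Omega$.

**Remark 3.1.** Under (g2), hypothesis (f3) enters only through Lemma 2.1, so it may be replaced by the conclusion of that lemma. This admits, for instance, $f(x,y)=\langle x,y-x\rangle$ with $g^k=z^k$, which violates (f3) when $C=H$ is infinite-dimensional. Other algorithms that dispense with joint weak continuity are studied in [5].

## 4. Conclusion

We have proved the convergence theorem of [14] for subgradients taken in the open-set sense (g1), and for relative subgradients with a bounded subsequence. With unrestricted relative subgradients, the iterates still converge strongly to a fixed point of $S$, but this point need not solve (1). The proof has three steps: the nested projections give a strong limit, inequality (14) makes it a fixed point, and inequalities (12) and (13) make it an equilibrium point.
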